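\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Identification with covariate measurement errors that are spatially correlated at all distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ss} address covariate measurement error by treating a spatial neighbor as a second measurement. Their identification theorem assumes exact conditional independence beyond a known distance, two injective operators and an outcome that distinguishes all values of the covariate. We allow errors that are correlated at all distances and dispense with these rank conditions. When the spatial dependence of the true covariate is analytic in distance and that of the errors decays fast enough, a centering condition identifies the model, even if the error is correlated with the outcome. For transformed Gaussian fields with long-tailed correlations, and errors unrelated to the outcome, the dependence of the errors need only be of smaller order than that of the covariate. Both decay conditions are sharp. For misclassification, we obtain a result that contains the original one and imposes no structure on the latent field.
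\end{abstract}

\section{Introduction}

Spatial covariates such as pollution readings or coded historical institutions are often mismeasured. Nearby observations offer a remedy, because the true covariate is similar at nearby places. The difficulty is that the errors tend to be similar as well, since they stem from shared weather, instruments or sources.

\citet{ss}, henceforth SS, develop this remedy for nonlinear models with nonclassical errors, building on \citet{hs} and \citet{hu}. Their Theorem 2.1 states that the joint distribution of the outcome, the measurement and one neighboring measurement identifies the model. Besides bounded densities and centering, it assumes that these three variables are independent given the true covariate once the distance exceeds a known threshold. It also imposes three rank conditions: both measurement operators must be injective, and the outcome distribution must differ between any two values of the covariate. SS motivate the independence condition by noise whose correlation dies out faster than that of the covariate, but the condition requires the correlation to vanish exactly.

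This paper shows that faster decay can take the place of exact independence. Our main theorem uses none of the three rank conditions, no densities and no conditional independence between the outcome and the measurement. It also identifies the law of the whole latent field. The idea is to observe several widely separated sites and to extrapolate their joint moments to zero separation, where the sites become arbitrarily many independent measurements of one latent value. A second theorem uses a different mechanism to handle errors whose dependence decays only slightly faster than that of the covariate. A third does the same for misclassification.

Our approach can be compared with other ways of avoiding injectivity. \citet{gll} do so for additive i.i.d.\ noise and a light-tailed dependent signal. \citet{ahl} do so for finite-state hidden Markov models, and \citet{vs} for finite mixtures with conditionally i.i.d.\ replicates. In all of these the errors are conditionally independent across observations. The use of analytic continuation to separate signal from correlated noise comes from \citet{dp}, who split a covariance kernel into an analytic part and a banded part. We carry their idea from covariances to distributions, from additive to nonclassical errors, and from finite to infinite range. The second theorem has a linear precursor in \citet{robinson}, who estimates a slope from the low frequencies at which a long-memory regressor dominates the errors.

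These gains have a cost. We use many distances rather than one and, for continuous covariates, we restrict the spatial dependence of the latent field. In that case our assumptions and those of SS are not nested. We study identification only and make no claim about rates of estimation.

Section 2 gives the setup and the main result, Section 3 treats slowly decaying errors, Section 4 examines sharpness and Section 5 concludes. Proofs are in Appendix \ref{app}; none relies on operator diagonalization.

\section{Setup and Identification}

Let $(Y(s),X(s),X^*(s))$, $s\in\mathbb{R}^d$, be a strictly stationary field of random vectors. The outcome $Y$ and the measurement $X$ are observed, while the covariate $X^*$ is not. We write $W=(Y,X)$ and omit $s$ when only one site is involved. The leading case is
\begin{equation}\label{model}
Y(s)=\Phi_Y(X^*(s),U(s)),\qquad X(s)=\Phi_X(X^*(s),V(s)),
\end{equation}
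with unknown functions $\Phi_Y,\Phi_X$ and a stationary field $(U,V)$ independent of $X^*$. We impose (\ref{model}) only where we say so.

The letters $h$, $a$ and $b$ denote bounded Borel functions of $W$, of $Y$ alone and of $X$ alone. We set $\bar h(x^*)=E[h(W)\mid X^*=x^*]$, and $\Lambda(x^*)$ is the law of $X$ given $X^*=x^*$. An object is \emph{identified} if it is the same in any two models that satisfy the stated assumptions and generate the same observed distributions.

We measure the dependence of the errors by
\begin{equation*}
\alpha_m(r)=\sup\left|E\left[\left(h(W(s_0))-\bar h(X^*(s_0))\right)Z\right]\right|.
\end{equation*}
The supremum is over sites $s_0,\dots,s_m$ that are pairwise at least $r$ apart, over $|h|\le1$, and over functions $Z$ of $(X(s_j),X^*(s_j))_{j=1}^m$ with $|Z|\le 1$. Decay is expressed in terms of a known \emph{gauge} $\ell$, a continuous function on $[1,\infty)$ that increases to infinity. The main examples are $\ell(t)=t^q$ and $\ell(t)=\log t$.

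\begin{assumption}[Decaying error dependence]\label{decay}
For every $m$ and every $K>0$, $\alpha_m(r)=O(e^{-K\ell(r)})$ as $r\to\infty$.
\end{assumption}

In model (\ref{model}), $\alpha_m(r)$ is at most four times the largest strong mixing coefficient between $(U(s_0),V(s_0))$ and $(V(s_1),\dots,V(s_m))$ over such sites. Errors of finite range therefore qualify for every gauge, whether or not the range is known. The spatial dependence of $U$ is unrestricted, and so is the dependence between $U(s)$ and $V(s)$.

\begin{assumption}[Centering]\label{center}
There is a known functional $M$ such that $M[\Lambda(x^*)]=x^*$ for almost every $x^*$.
\end{assumption}

This is the normalization of \citet{hs} and SS, where $M$ may be the mean, the mode or a quantile. The next condition replaces the rank conditions.

\begin{assumption}[Analytic dependence]\label{analytic}
(i) $X^*$ is continuous in probability. Moreover, for all distinct $u_0,\dots,u_m\in\mathbb{Z}^d$ and all bounded Borel $\psi_0,\dots,\psi_m$, the function
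\begin{equation}\label{c}
c(t)=E\Big[\prod_{j=0}^m\psi_j(X^*(tu_j))\Big]
\end{equation}
(ii) is real analytic on $(0,\infty)$, and (iii) equals $F(\ell(t))$ for all large $t$, where $F$ is bounded and holomorphic on some half-plane $\re z>z_0$.
\end{assumption}

The assumption concerns how dependence varies with distance. It allows rough or discontinuous sample paths and any marginal distribution, and it holds in the usual geostatistical models.

\begin{proposition}[Admissible fields]\label{examples}
Let $\ell(t)=t^q$ with $q>0$.

(a) Assumption \ref{analytic} holds if $X^*(s)=\varphi(G_1(s),\dots,G_k(s))$, where $\varphi$ is any Borel function and the $G_i$ are independent standard Gaussian fields with correlations $\rho_i(\|A_i\Delta s\|)$, $A_i$ invertible. Each $\rho_i$ may be $e^{-r^p}$ with $0<p\le\min(q,2)$, or $(1+r^p)^{-\beta}$ with $0<p\le2$ and $\beta>0$, or, if $q>1$, any Mat\'ern function. If all are of the second type, the assumption also holds with $\ell(t)=\log t$.

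(b) For $q\ge1$, it holds if $X^*$ assigns i.i.d.\ values to the cells of a stationary Poisson hyperplane tessellation \citep{switzer}.

(c) For $q>1$, every stationary field that is continuous in probability is a limit, in finite-dimensional distributions, of stationary fields that satisfy it.
\end{proposition}

To describe the data, fix a set of scales $\mathcal{T}\subset[1,\infty)$ such that, for some $B$, the set $\ell(\mathcal{T})$ meets $[x,x+B]$ for all large $x$. The \emph{$m$-neighbor distributions} are the laws of
\[
\left(Y(tu_0),X(tu_0),X(tu_1),\dots,X(tu_m)\right),\qquad t\in\mathcal{T},\quad u_0,\dots,u_m\in\mathbb{Z}^d\text{ distinct}.
\]
Any half-line can serve as $\mathcal{T}$, so close pairs of sites are never needed. For $\ell(t)=\log t$, and for $\ell(t)=t^q$ with $q\le1$, the positive integers suffice, which covers data on a regular grid.

\begin{theorem}[Identification]\label{main}
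Under Assumptions \ref{decay} to \ref{analytic}, the $m$-neighbor distributions, $m\ge1$, identify the joint law of $(Y(s),X(s),X^*(s))$ and all finite-dimensional distributions of $X^*$. In model (\ref{model}) they also identify the law of $X(s+\Delta s)$ given $X^*(s)$, for every $\Delta s$.

If each $\alpha_m(r)$ vanishes for large $r$ and $\mathcal{T}$ contains a half-line, Assumption \ref{analytic}(iii) can be omitted.
\end{theorem}

The conclusion covers the four distributions in the theorem of SS. As an example, let $X^*$ be any function of a Gaussian field with correlation $\rho(r)=e^{-r^p}$ or $\rho(r)=(1+r^p)^{-\beta}$. The requirement on the errors is then that their dependence decay faster than every power of $\rho$.

The rank conditions can fail badly here. The measurement density $(1+3xx^*)/2$ on $[-1,1]$, with $|x^*|\le1/3$, has mean $x^*$ and is allowed, although its operator has rank two. So is $Y=g(X^*)+U$ with a constant or non-monotone $g$, as in the cubic design that SS simulate but their theorem excludes.

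What the rank conditions do is reduce the number of neighbors. Call the measurement \emph{injective} if $E[\delta(X^*)\mid X]=0$ implies $\delta(X^*)=0$ for square-integrable $\delta$. Say that \emph{outcome variation} holds if $x^*\mapsto\Gamma(x^*)$, the law of $Y$ given $X^*=x^*$, is one-to-one.

\begin{theorem}[Few neighbors]\label{few}
Let Assumptions \ref{decay} to \ref{analytic} hold with an injective measurement. Then (i) the two-neighbor distributions identify the law of $(Y,X,X^*)$. (ii) The one-neighbor distributions do so if, in addition, $Y$ and $X$ are independent given $X^*$ and outcome variation holds.
\end{theorem}

Part (ii) uses the same triple of variables as SS and assumes nothing about the rank of the neighbor's operator.

In their application, SS set the independence threshold to zero. In that case analyticity is superfluous too. The argument is an elementary distributional version of filtering out a nugget effect \citep{cressie}.

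\begin{proposition}[Errors of zero range]\label{zero}
Let $X(s)$ and $X(s')$ be independent given $X^*(s)$ whenever $s'\ne s$. Under Assumptions \ref{center} and \ref{analytic}(i), the law of the field $(Y,X)$ identifies that of the field $(Y,X,X^*)$.
\end{proposition}

\section{Slowly Decaying Errors}

We now restore the independence of $Y$ and $X$ given $X^*$. In exchange, the dependence of the errors need only be of smaller order than that of the covariate. Fix one shift $\Delta s$, and let the subscript $j$ refer to the site $s+j\Delta s$.

\begin{assumption}[Long-tailed covariate]\label{long}
$X_j^*=\varphi(G_j)$, where the $k\ge1$ coordinates of $G_j$ are independent stationary standard Gaussian sequences with a common correlation function $\rho$. For large $t$, $\rho(t)>0$, with $\rho(t)\to0$ and $\rho(t+1)/\rho(t)\to1$. The covariance matrix of $E[G_0\mid X_0]$ is nonsingular.
\end{assumption}

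Here $k$, the Borel function $\varphi$ and $\rho$ are all unknown. Polynomial and stretched exponential decay are covered. No smoothness is asked of $\rho$, so $X^*$ may have a nugget or other short-range components. The last condition holds if $\varphi$ is one-to-one and the measurement is injective. It also holds if $k=1$, $\varphi$ is real, monotone and nonconstant, and $X$ has finite variance and conditional mean $X^*$.

\begin{assumption}[Faster decay]\label{faster}
Model (\ref{model}) holds with $(U,V)$ independent of $G$. For each $n$, the strong mixing coefficient between $(U_0,V_0,\dots,V_n)$ and $V_t$ is $o(\rho(t))$ as $t\to\infty$.
\end{assumption}

\begin{assumption}[Association]\label{assoc}
$Y$ and $X$ are independent given $X^*$. They are not independent under any reweighting of the population by a bounded positive function of $X^*$.
\end{assumption}

The second sentence is weaker than injectivity combined with outcome variation. Independence under a weight $w$ gives $E[w(X^*)(\bar a(X^*)-\kappa)b(X)]=0$ for all $b$, where $\kappa$ is the weighted mean of $\bar a$. With an injective measurement, every $\bar a$ is then constant. So it is enough that $Y$ not be independent of $X^*$. Without injectivity, it is enough that $X^*$ be scalar and that some $\bar a$ and some $\bar b$ be monotone and nonconstant, since their covariance is then nonzero under every weight.

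\begin{theorem}[Identification under faster decay]\label{slow}
Under Assumptions \ref{center} and \ref{long} to \ref{assoc}, the law of $(Y_0,X_0,X_1,X_2,\dots)$ identifies that of $(Y,X,X^*)$.
\end{theorem}

For instance, $\rho(t)$ may decay like $t^{-\beta}$ and the error dependence like $t^{-\beta}/\log t$. The obstacle is that a distant neighbor reveals only the first Hermite coefficient of $\bar h\circ\varphi$ \citep[cf.][]{taqqu}. The higher coefficients enter at orders $\rho^2,\rho^3,\dots$, where the errors swamp them. We recover them by sending neighbors to infinity one after another. Each acts as an infinitesimal shift of $G$ at all the remaining sites, and the errors are negligible at every step.

For misclassification, no structure on the latent field is needed. Let $X$ and $X^*$ have the same finite support, and fix shifts $\Delta s_n$, not necessarily distinct. Put $Z_n=X(s+\Delta s_n)$, let $\sigma_n$ be the smallest singular value of the matrix $P(Z_n=z\mid X^*(s)=x^*)$, and let
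\[
\varepsilon_n=\sup_{|h|\le1,\,|b|\le1}\left|E\left[\left(h(W(s))-\bar h(X^*(s))\right)b(Z_n)\right]\right|.
\]

\begin{theorem}[Misclassification]\label{discrete}
Suppose that $Y$ and $X$ are independent given $X^*$, that the measurement is injective, and that Assumption \ref{center} and outcome variation hold. If $\sigma_n>0$ and $\varepsilon_n/\sigma_n\to0$, the laws of $(Y(s),X(s),Z_n)$, $n\ge1$, identify that of $(Y,X,X^*)$.
\end{theorem}

The discrete case of the theorem of SS corresponds to a constant sequence of shifts with $\varepsilon_n=0$. There the law of $Z_n$ given $X^*$ follows by inverting the misclassification matrix.

\section{Sharpness}

The following counterexamples mark the limits of these results.

\begin{proposition}[Sharpness]\label{sharp}
(i) Let $\ell(t)=t^q$ with $0<q\le2$, or $\ell(t)=\log t$. Theorem \ref{main} fails if Assumption \ref{decay} is imposed for only one $K$, however large.

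(ii) Even for errors of finite range, it fails if Assumption \ref{analytic}(i) is dropped, or if Assumption \ref{analytic}(ii) is weakened to infinite differentiability.

(iii) For $\ell(t)=t$, it fails if the number of neighbors is bounded.

(iv) Theorem \ref{slow} fails if $o(\rho(t))$ is replaced by $O(\rho(t))$.
\end{proposition}

Part (i) does not conflict with Theorem \ref{slow}, because one of the two models in its proof makes $Y$ and $X$ dependent given $X^*$.

\section{Conclusion}

Spatial data can identify a nonlinear model with nonclassical covariate error even when the errors are dependent at every distance. Under analytic dependence, centering is the only further condition on the measurement, and the usual rank conditions serve to economize on neighbors. Two questions remain open here. One is whether Theorem \ref{slow} extends to exponentially decaying correlations. The other is the attainable rate of estimation, which we expect to be slow without parametric restrictions, since the arguments rest on extrapolation and on limits at large distances.

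\appendix
\section{Proofs}\label{app}

When two observationally equivalent models are compared, tildes mark the second, and $\tilde h$ is its version of $\bar h$. We write $\gamma_\Sigma$ for the $N(0,\Sigma)$ density, and $\gamma_\tau$ when $\Sigma=\tau I$. Three auxiliary lemmas are proved at the end.

\begin{proof}[Proof of Theorem \ref{main}]
Fix distinct $u_0,\dots,u_m\in\mathbb{Z}^d$ and functions $h,b_1,\dots,b_m$ bounded by one. Define $c$ by (\ref{c}) with $\psi_0=\bar h$ and $\psi_j=\bar b_j$, and define $\tilde c$ likewise. In the observable moment
\[
E\Big[h(W(tu_0))\prod_{j=1}^m b_j(X(tu_j))\Big],
\]
replace the factors one at a time, starting with $h$, by their barred versions evaluated at $X^*$. The sites are at least $t$ apart, and at each step the other factors do not involve $Y$. Each step thus changes the moment by at most $\alpha_m(t)$, so
\begin{equation}\label{gap}
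|c(t)-\tilde c(t)|\le(m+1)\left(\alpha_m(t)+\tilde\alpha_m(t)\right),\qquad t\in\mathcal{T}.
\end{equation}
By Assumptions \ref{decay} and \ref{analytic}(iii), $F-\tilde F$ is bounded and holomorphic on a half-plane and is $O(e^{-K\tau})$ along $\tau\in\ell(\mathcal{T})$, for every $K$. Lemma \ref{carlson} gives $F=\tilde F$, so $c=\tilde c$ for large $t$. In the finite-range case this follows directly from (\ref{gap}). By Assumption \ref{analytic}(ii), $c=\tilde c$ on $(0,\infty)$.

Taking $t=1/n$, we obtain
\begin{equation}\label{key}
E\Big[\bar h(X^*(s_0))\prod_{j=1}^m\bar b_j(X^*(s_j))\Big]
=E\Big[\tilde h(\tilde X^*(s_0))\prod_{j=1}^m\tilde b_j(\tilde X^*(s_j))\Big]
\end{equation}
for all distinct rational sites. Both sides are continuous in $(s_0,\dots,s_m)$, by stationarity, Assumption \ref{analytic}(i) and Lemma \ref{basic}(i). Hence (\ref{key}) holds for all sites, distinct or not. For a given $m$, this used only the $m$-neighbor distributions.

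When all sites coincide, the left side of (\ref{key}) is $E[h(W)\prod_j\int b_j\,d\Lambda(X^*)]$. By Lemma \ref{basic}(ii), the law of $(W,\Lambda(X^*))$ is identified. With $h=1$ and arbitrary repetitions among the sites, the same holds for the finite-dimensional distributions of $\Lambda(X^*(\cdot))$. Lemma \ref{basic}(iii) lets us replace $\Lambda(X^*)$ by $X^*$. Finally, in model (\ref{model}) the law of $X(s+\Delta s)$ given $X^*(s)$ is $E[\Lambda(X^*(s+\Delta s))\mid X^*(s)]$, which involves only identified objects.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
We use (\ref{key}) with all sites equal, and work in the $L^2$ spaces of the laws of $X^*$ and $\tilde X^*$. For $m=1$ it reads $\langle\bar h,\bar b\rangle=\langle\tilde h,\tilde b\rangle$. By injectivity, the functions $\bar b$ are dense in the first space and the functions $\tilde b$ in the second. So $\bar b\mapsto\tilde b$ extends to a unitary map $T$, with $T1=1$ and $T\bar h=\tilde h$ for every $h$.

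Let $e$ range over bounded functions of $X$ in case (i), and of $Y$ in case (ii). Then
\[
\langle\bar e\,\bar b_1,\bar b_2\rangle=\langle\tilde e\,\tilde b_1,\tilde b_2\rangle .
\]
In case (i) this is (\ref{key}) with $m=2$. In case (ii) it is (\ref{key}) with $m=1$ and $h=eb_1$, by conditional independence. Multiplication by $\bar e$ or $\tilde e$ is bounded, so $T(\bar e f)=\tilde e\,Tf$ for all $f\in L^2$. Consequently
\[
E\Big[h(W)\prod_{j=1}^n\bar e_j(X^*)\Big]=\langle\bar h,\bar e_1\cdots\bar e_n\rangle=\langle\tilde h,\tilde e_1\cdots\tilde e_n\rangle
\]
is identified for every $n$. By Lemma \ref{basic}(ii), this gives the law of $(W,\Lambda(X^*))$ in case (i) and that of $(W,\Gamma(X^*))$ in case (ii). In the latter case $\Gamma$ is one-to-one and Borel, so $\Gamma(X^*)$ generates the same $\sigma$-field as $X^*$. Then $\Lambda(X^*)$ is the conditional law of $X$ given $\Gamma(X^*)$, and the law of $(W,\Lambda(X^*))$ is again identified. Lemma \ref{basic}(iii) concludes.
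\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
Let $\mathcal{H}$ be the set of bounded Borel functions of $Y_0$ and finitely many $X_j$, $j\ge0$. For $H\in\mathcal{H}$ and $\theta\in\mathbb{R}^k$, let $\mu_H(\theta)$ be the mean of $H$ when every $G_j$ is replaced by $G_j+\theta$. We abbreviate $\mu_{b(X_0)}$ to $\mu_b$, and likewise for $h$. The values $\mu_H(0)$ are observable.

Since $\rho(t)\to0$, the spectral measure has no atoms, so $G$ has a nonsingular covariance matrix $\Sigma$ on any finite set of sites. Thus
\[
\mu_H(\theta)=\int\bar H(g)\,\gamma_\Sigma(g-\theta)\,dg,
\]
where $\bar H$ is $H$ averaged over $(U,V)$ and $\theta$ is subtracted at each site. This extends $\mu_H$ to an entire function on $\mathbb{C}^k$.

\emph{Step 1: one more neighbor.} We claim that, as $t\to\infty$,
\begin{equation}\label{expand}
\mu_{Hb(X_t)}-\mu_H\mu_b=\rho(t)\,\nabla\mu_H\cdot\nabla\mu_b+o(\rho(t))
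\end{equation}
uniformly on compact subsets of $\mathbb{C}^k$, the dot product being bilinear.

Let $H$ involve the sites $0,\dots,n$. Write $p_r$ for the density of $(G_0,\dots,G_n,G_t)$ as a function of the cross-correlations $r=(r_0,\dots,r_n)$. Their actual values are $r_i=\rho(t-i)=\rho(t)(1+o(1))$. For $r$ near zero and $\theta$ in a compact set, $p_r(\cdot-\theta)$ and its first two derivatives in $r$ are bounded in $L^1$.

For each fixed value of $G$, the covariance of $H$ and $b(X_t)$ is at most $4\|H\|_\infty\|b\|_\infty$ times the mixing coefficient in Assumption \ref{faster}. Hence
\[
\mu_{Hb(X_t)}(\theta)=\int\bar H(g_0,\dots,g_n)\,\bar b(\varphi(g_t))\,p_r(g-\theta)\,dg+o(\rho(t)).
\]
Gaussian densities satisfy $\partial p_r/\partial r_i=\nabla_{g_i}\cdot\nabla_{g_t}p_r$ \citep{plackett}. A Taylor expansion in $L^1$ therefore gives
\[
p_r(g-\theta)=p_0(g-\theta)+\rho(t)\Big(\sum_{i=0}^n\nabla_{g_i}\Big)\cdot\nabla_{g_t}p_0(g-\theta)+o(\rho(t)).
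\]
The density $p_0$ is the product of those of $(G_0,\dots,G_n)$ and $G_t$. On the respective factors, $\sum_i\nabla_{g_i}$ and $\nabla_{g_t}$ both act as $-\nabla_\theta$. This proves (\ref{expand}).

\emph{Step 2: normalization.} Put $v_b=\nabla\mu_b(0)=E[b(X_0)G_0]$. By Assumption \ref{long}, the linear map $b\mapsto v_b$ is onto $\mathbb{R}^k$. At $\theta=0$ the left side of (\ref{expand}) is observable, so
\[
\rho(t)\,(v_b\cdot v_{b'}+o(1))=\tilde\rho(t)\,(\tilde v_b\cdot\tilde v_{b'}+o(1)).
\]
A vector space is not the union of two proper subspaces, so some $b$ has $v_b\ne0$ and $\tilde v_b\neq0$. Taking $b'=b$ shows that $\tilde\rho(t)/\rho(t)\to\lambda^2$ for some $\lambda\in(0,\infty)$. Exchanging the models if necessary, let $\lambda\ge1$. Now $v_b\cdot v_{b'}=\lambda^2\tilde v_b\cdot\tilde v_{b'}$ for all $b,b'$. So $\tilde k=k$, and $v_b=\lambda\tilde v_b$ after an orthogonal transformation of $\tilde G$, which we absorb into $\tilde\varphi$.

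Define $\nu_H(\theta)=\tilde\mu_H(\lambda\theta)$. These functions satisfy (\ref{expand}) with the same $\rho$ as the $\mu_H$. Also $\nu_H(0)=\mu_H(0)$ and $\nabla\nu_b(0)=v_b$.

\emph{Step 3: $\mu_H=\nu_H$ for all $H$.} Let $\delta_H=\mu_H-\nu_H$. Suppose that, for every $H\in\mathcal{H}$, the Taylor series of $\delta_H$ at zero vanishes through degree $p$. This is true for $p=0$. Let $P_H$ be its homogeneous part of degree $p+1$.

Since $Hb(X_t)\in\mathcal{H}$, the left sides of (\ref{expand}) for $\mu$ and for $\nu$ agree through degree $p$. Divide by $\rho(t)$ and let $t\to\infty$. Locally uniform convergence implies convergence of Taylor coefficients, so
\[
\nabla\mu_H\cdot\nabla\mu_b-\nabla\nu_H\cdot\nabla\nu_b=\nabla\delta_H\cdot\nabla\mu_b+\nabla\nu_H\cdot\nabla\delta_b
\]
vanishes through degree $p$. Its part of degree $p$ yields
\begin{equation}\label{induct}
\nabla P_H\cdot v_b+\nabla\nu_H(0)\cdot\nabla P_b=0 .
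\end{equation}
Choose $b_1,\dots,b_k$ so that $v_{b_i}$ is the $i$th unit vector, and write $P_i=P_{b_i}$. If $p=0$, then $P_i=0$ by Step 2. If $p\ge1$, (\ref{induct}) gives $\partial_jP_i=-\partial_iP_j$ for all $i,j$. As for Killing vector fields, applying this three times gives
\[
\partial_l\partial_jP_i=-\partial_l\partial_iP_j=\partial_i\partial_jP_l=-\partial_j\partial_lP_i .
\]
All second derivatives of $P_i$ thus vanish. As $P_i$ is homogeneous of degree at least two, again $P_i=0$. Equation (\ref{induct}) with $b=b_i$ now gives $\partial_iP_H=0$ for all $i$ and $H$, so $P_H=0$. By induction, the entire functions $\mu_H$ and $\nu_H$ coincide.

\emph{Step 4: $\lambda=1$.} Let $A_h(g)=\bar h(\varphi(g))$ and $\tilde A_h(g)=\tilde h(\tilde\varphi(\lambda g))$. The identity $\mu_h=\nu_h$ reads $A_h*\gamma_1=\tilde A_h*\gamma_{1/\lambda^2}$.

Suppose that $\tau=1-\lambda^{-2}>0$. Gaussian convolution is injective on bounded functions, so $\tilde A_h=A_h*\gamma_\tau$ almost everywhere. Let $h$ run through a countable measure-determining class. Then, for almost every $g$, the law of $W$ given $\tilde X^*=\tilde\varphi(\lambda g)$ equals the law of $W$ in the first model reweighted by
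\[
w(X^*)=E\left[\gamma_\tau(G_0-g)/\gamma_1(G_0)\mid X^*\right].
\]
This weight is positive, and it is bounded because $\tau<1$. By Assumption \ref{assoc}, $Y$ and $X$ are independent under the former law but not under the latter, a contradiction.

Hence $\lambda=1$ and $A_h=\tilde A_h$ almost everywhere, so the law of $W_0$ given $G_0=g$ is the same in both models. Assumption \ref{center} gives $\varphi=\tilde\varphi$ almost everywhere, and the laws of $(Y,X,X^*)$ agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{discrete}]
Index the support by $i=1,\dots,I$, with probabilities $\pi_i>0$. Let $Q_i=\Gamma_i\otimes\Lambda_i$ be the law of $W$ given $X^*=i$. By injectivity the $\Lambda_i$, and hence the $Q_i$, are linearly independent.

The signed measures $A\mapsto E[1_A(W)b(Z_n)]$ form an observable space $\mathcal{V}_n$ of dimension at most $I$. Choose $b$ with $E[b(Z_n)\mid X^*]=1\{X^*=i\}/\pi_i$, so that $\|b\|_\infty\le1/(\pi_i\sigma_n)$. The resulting element of $\mathcal{V}_n$ is within $\varepsilon_n/(\pi_i\sigma_n)$ of $Q_i$ in variation norm. For large $n$, then, $\mathcal{V}_n$ has a basis that converges to $(Q_1,\dots,Q_I)$. The span of the $Q_i$ is therefore the set of limits of convergent sequences with $n$th term in $\mathcal{V}_n$, and it is identified.

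Following \citet{js}, we look for the product measures in this span. If $\sum_iw_iQ_i=R\otimes S$ is a probability measure, then $S=\sum_iw_i\Lambda_i$, and linear independence gives $w_i(\Gamma_i-R)=0$ for each $i$. The $\Gamma_i$ are distinct, so exactly one $w_i$ is nonzero. The $Q_i$ are thus the only product probability measures in the span. Centering labels them, and the law of $W$ then determines the $\pi_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(a) Continuity in probability follows from Lemma \ref{basic}(i). We have $c(t)=\int\psi\,\gamma_{\Sigma(t)}$ with $\psi$ bounded, where $\Sigma(t)$ is the covariance matrix of $(G_i(tu_j))_{i,j}$. The listed correlations are nonconstant scale mixtures of $e^{-r^2}$, so $\Sigma(t)$ is positive definite. It is also real analytic for $t>0$. Given $t_0>0$, change variables linearly so that $\Sigma(t_0)=I$. Lemma \ref{gauss} on a small disc around $t_0$ then gives (ii).

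For (iii), substitute $t=z^{1/q}$ or $t=e^z$. By Lemma \ref{gauss}, it suffices that the off-diagonal entries of $\Sigma$ be holomorphic for large $\re z$ and tend to zero uniformly as $\re z\to\infty$. Let $\kappa$ denote a positive constant.
\begin{itemize}
\item Powered exponential entries are $\exp(-\kappa z^{p/q})$. The claim is clear if $p=q$. If $p<q$, use $\re z^{p/q}\ge|z|^{p/q}\cos(\pi p/2q)$.
\item Entries of the second type are $\kappa^{-\beta}e^{-p\beta\omega}(1+\kappa^{-1}e^{-p\omega})^{-\beta}$, with $\omega=q^{-1}\log z$ or $\omega=z$. In both cases $\re\omega\to\infty$ uniformly.
\item Mat\'ern entries are multiples of $t^\nu K_\nu(\kappa t)$, with $K_\nu$ the modified Bessel function. They are holomorphic and $O(|t|^{\nu-1/2}e^{-\kappa\re t})$ for large $|t|$ in the sector $|\arg t|\le\pi/2q<\pi/2$.
\end{itemize}

(b) For each split of the sites $tu_j$ into two nonempty groups, the number of hyperplanes inducing it is Poisson with mean proportional to $t$, independently across splits. The set of splits that occur determines which sites share a cell. So $c$ is a polynomial in finitely many $e^{-\kappa t}$, which gives (ii) and (iii). Two sites share a cell with probability tending to one as they approach each other, which gives (i).

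(c) The given field has a jointly measurable version $\Xi(s,\zeta)$ driven by one standard normal variable $\zeta$. Fix $1<p<\min(q,2)$ and $L,\epsilon>0$. Let $\zeta(s)$ and the real and imaginary parts of $\eta_1(s),\dots,\eta_d(s)$ be independent standard Gaussian fields with correlation $\exp(-\epsilon\|\Delta s\|^p)$. Put
\[
\xi_l(s)=e^{2\pi\mathrm{i}s_l/L}\eta_l(s),\qquad \vartheta_l(s)=\frac{L}{2\pi}\arg\xi_l(s)\in[0,L),\qquad X^*(s)=\Xi(\vartheta(s),\zeta(s)).
\]
The Gaussian field $(\zeta,\xi)$ is stationary, and its covariance matrices at distinct sites are nonsingular. Their nonzero off-diagonal entries at the sites $tu_j$ are $e^{-\kappa t^p}$ times a sine or cosine of a multiple of $t$. As $1<p<q$, the proof of (a) applies.

By Lemma \ref{basic}(i), $X^*(s)-\Xi((\vartheta(0)+s)\bmod L,\zeta(0))\to0$ in probability as $\epsilon\to0$. Here $\vartheta(0)$ is uniform and independent of $\zeta(0)$. For a fixed finite set of sites, the reduction modulo $L$ has no effect with probability tending to one as $L\to\infty$. Stationarity of the given field completes the proof.
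\end{proof}

\begin{proof}[Proof of Proposition \ref{zero}]
Take distinct sites $s_i\to s$, and put $m_i=\bar b(X^*(s_i))$ and $e_i=b(X(s_i))-m_i$. For $i\ne j$ we have $E[e_i\,b(X(s_j))]=0=E[e_im_i]$, so $E[e_ie_j]=E[e_i(m_i-m_j)]$. By Lemma \ref{basic}(i), $m_i\to\bar b(X^*(s))$ in $L^2$. Hence $E[e_ie_j]\to0$ as $i,j\to\infty$ with $i\ne j$, and $n^{-1}\sum_{i\le n}b(X(s_i))\to\bar b(X^*(s))$ in $L^2$. The empirical distribution of $X(s_1),\dots,X(s_n)$ thus converges weakly, in probability, to $\Lambda(X^*(s))$. This identifies the joint law of the fields $Y$, $X$ and $\Lambda(X^*)$, and Lemma \ref{basic}(iii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
For (i) and (ii), let $G$ and $V$ be independent standard Gaussian fields, $G$ having correlation $(1+r^2)^{-1}$ at distance $r$. Set $X=G+V$ and $Y=(G+V)^3$. Model A takes $X^*=G$ and has regression function $x^{*3}+3x^*$. Model B takes $X^*=G+V$ and has regression function $x^{*3}$. Both are centered by the mean. Model A satisfies Assumption \ref{analytic}, and model B has $\alpha_m=0$.

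For (i), give $V$ the correlation $e^{-Kr^q}$ or $(1+r^2)^{-K/2}$, according to the gauge. Model B satisfies Assumption \ref{analytic} by Proposition \ref{examples}(a). In model A, $\alpha_m(r)\le2\sup\|\gamma_\Sigma-\gamma_I\|_{L^1}=O(e^{-K\ell(r)})$, where $\Sigma$ ranges over the covariance matrices of $V$ at $m+1$ sites that are at least $r$ apart.

For (ii), first let $V$ be i.i.d.\ across sites. Then model B violates only Assumption \ref{analytic}(i). Next let the correlation of $V$ be the normalized self-convolution of a smooth even function with compact support. Its covariance matrices at distinct sites are nonsingular, so in model B every $c$ is infinitely differentiable, and Assumption \ref{analytic}(i) and (iii) hold. In both cases the errors of model A have finite range.

For (iii), fix $m$ and let $N=m+2$. Put mass $2^{1-N}\binom Ni$ at $i/(3N)$, for even $i\le N$ in one model and odd $i\le N$ in the other. These two laws have the same moments up to order $m+1$, because $N$th differences annihilate polynomials of lower degree. Use them for the cell values in Proposition \ref{examples}(b). Let $Y$ be constant, and let the $X(s)$ be conditionally independent with density $(1+3xX^*(s))/2$ on $[-1,1]$. The density of $X$ at any $m+1$ sites involves only those common moments.

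For (iv), we adapt the Gaussian example of \citet{reiersol}. Let $G,U,V$ be independent standard Gaussian fields with the same long-tailed correlation $\rho$. For $\sigma^2\in(1/2,2)$ set
\[
X^*=\sigma G,\qquad X=X^*+\sqrt{2-\sigma^2}\,V,\qquad Y=\sigma^{-2}X^*+\sqrt{2-\sigma^{-2}}\,U.
\]
The mixing coefficients are $O(\rho(t))$ and all other assumptions hold. The fields $X$ and $Y$ have autocovariance $2\rho$ and cross-covariance $\rho$, whatever the slope $\sigma^{-2}$.
\end{proof}

The first lemma is a uniqueness theorem of Carlson type \citep[see][]{boas}. We include a direct proof of the version we need.

\begin{lemma}\label{carlson}
Let $F$ be bounded and holomorphic on a half-plane $\re z>z_0$, and let $E\subset\mathbb{R}$ meet $[x,x+B]$ for all large $x$. If $F(\tau)=O(e^{-K\tau})$ as $\tau\to\infty$ in $E$, for every $K$, then $F=0$.
\end{lemma}

\begin{proof}
After rescaling $F$ and changing variable affinely, $F$ is holomorphic near $\re z\ge0$, $|F|\le1$, and there are points $\tau_j\in E\cap[j,j+1/2]$ for all $j\ge1$. Fix $x>0$ and integers $L\ge2$ and $N\ge x+1$. Let $J=\{N,\dots,LN-1\}$, $n=|J|$ and
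\[
\Pi(z)=\prod_{j\in J}\frac{z-\tau_j}{z+\tau_j}.
\]
Integrate $2xF(z)/((z^2-x^2)\Pi(z))$ around the right half-plane. The integrand is $O(|z|^{-2})$ at infinity, and $|\Pi|=1$ on the imaginary axis. So the sum of the residues has modulus at most $\pi^{-1}\int x(x^2+y^2)^{-1}dy=1$. Since $\tau_j^2-x^2\ge2x$,
\[
|F(x)|\le|\Pi(x)|\Big(1+\sum_{j\in J}\frac{|F(\tau_j)|}{|\Pi'(\tau_j)|}\Big).
\]
From $(1-u)/(1+u)\le e^{-2u}$ and $\tau_j\le2j$, we get $|\Pi(x)|\le\exp(-x\sum_{j\in J}1/j)\le L^{-x}$. Next, $|\tau_i-\tau_j|\ge|i-j|/2$, $\tau_i+\tau_j\le2LN$ and $\prod_{i\in J\setminus\{j\}}|i-j|\ge(n-1)!/2^{n-1}$. Therefore
\[
\frac1{|\Pi'(\tau_j)|}=2\tau_j\prod_{i\ne j}\frac{\tau_i+\tau_j}{|\tau_i-\tau_j|}\le2LN\frac{(8LN)^{n-1}}{(n-1)!}\le2LNe^{8LN}.
\]
Altogether, $|F(x)|\le L^{-x}+2(LN)^2e^{8LN}\sup_{j\ge N}|F(\tau_j)|$. Take $K=8L+1$ and let $N\to\infty$, then let $L\to\infty$. Thus $F$ vanishes on $(0,\infty)$, and hence everywhere.
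\end{proof}

\begin{lemma}\label{basic}
(i) Let the random vectors $\xi_n$ and $\xi_n'$ all have one fixed law, with $\xi_n-\xi_n'\to0$ in probability. Then $\psi(\xi_n)-\psi(\xi_n')\to0$ in probability for every Borel $\psi$.

(ii) The joint law of a random vector $\xi$ and random probability measures $R_1,\dots,R_n$ on a Euclidean space is determined by the moments $E[h(\xi)\prod_j\int b_j\,dR_{i_j}]$, taken over finite products and bounded Borel functions.

(iii) Under Assumption \ref{center}, $X^*=M[\Lambda(X^*)]$ almost surely, and $M$ is Borel on a Borel set that carries the law of $\Lambda(X^*)$.
\end{lemma}

\begin{proof}
(i) By Lusin's theorem, $\psi$ is uniformly continuous on a compact set of probability arbitrarily close to one. (ii) The integrands form a class that is closed under multiplication and generates the Borel $\sigma$-field, so the functional monotone class theorem applies. (iii) On a Borel set of probability one, $\Lambda$ is Borel and one-to-one, with inverse $M$. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Section 15.A]{kechris}.
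\end{proof}

\begin{lemma}\label{gauss}
Let $\psi$ be a bounded Borel function, and let $\Sigma(z)$ be a complex symmetric matrix, holomorphic on a domain $D$, with $\|\Sigma(z)-I\|\le1/4$. Then $\int\psi(g)\gamma_{\Sigma(z)}(g)\,dg$ is bounded and holomorphic on $D$.
\end{lemma}

\begin{proof}
The factor $(\det\Sigma)^{-1/2}=\exp(-\frac12\operatorname{tr}\log\Sigma)$ is bounded and holomorphic. Since $\|\Sigma^{-1}-I\|\le1/3$, we have $|\exp(-g'\Sigma^{-1}g/2)|\le\exp(-\|g\|^2/3)$ for real $g$. The integrand is therefore holomorphic in $z$ and dominated by a fixed integrable function.
\end{proof}

\end{document}
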